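\documentclass[11pt]{article}
\usepackage{amsmath,amssymb}
\numberwithin{equation}{section}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\med}{\operatorname{med}}
\newcommand{\var}{\operatorname{var}}
\newcommand{\MSPE}{\operatorname{MSPE}}

\begin{document}

\begin{center}
{\LARGE\bf Exactly unbiased and positive estimation of\\[3pt]
mean squared prediction error by tilting\\[6pt] the small area predictor}

\vspace{.3in}
{\sc Summary}
\end{center}
\begin{center}
Claude\\
Autonomous unpublished manuscript
\end{center}

An estimator of the mean squared prediction error (MSPE) of a small area predictor should be nonnegative and should have little bias. Lahiri and Maiti (2006) met both demands, to second order, by tilting the parameter estimate at which the MSPE is evaluated. We move the tilt into the predictor and remove the bias altogether. For the area-level model with covariates and unequal sampling variances, we construct a tilted empirical best linear unbiased predictor whose MSPE has an estimator that is positive for all data and exactly unbiased for a finite number $m$ of areas. Only second moments are assumed at either level. The estimator is root-$m$ consistent, and the tilt costs nothing to second order when the variance component is positive. When that component is near zero, every predictor with a nonnegative, nearly unbiased MSPE estimator must lose accuracy. We find the least possible loss under normality, which is $D/\sqrt{\pi m}$ in the worst case for a common sampling variance $D$, and show that the tilted predictor attains it. Nonnegative and exactly unbiased MSPE estimation is also obtained for nonlinear empirical best predictors.

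\vspace*{2ex}
\noindent
{\it Some key words:} Cross-validation; Fay--Herriot model; Mean squared prediction error; Small area; Tilting; Unbiased estimation.

\section{\sc Introduction}

Model-based small area estimates are normally published together with estimates of their MSPE. Since Prasad and Rao (1990), the accepted standard for such an estimate has been a bias of order $o(m^{-1})$, where $m$ is the number of areas. The corrections that deliver this standard can make the estimate negative. Jiang, Lahiri and Nguyen (2018) stress how hard it has been to secure positivity and second-order unbiasedness together.

Datta and Lahiri (2000) extended the Prasad--Rao correction to likelihood estimators, and Jiang, Lahiri and Wan (2002) and Hall and Maiti (2006) replaced it by resampling. Lahiri and Maiti (2006), followed by Lahiri et al.\ (2007), guaranteed nonnegativity in parametric two-level models by tilting the argument of the MSPE function. Under normality, adjusted likelihoods give positive variance estimates and positive second-order unbiased MSPE estimates (Li and Lahiri, 2010; Hirose, 2016; Hirose and Lahiri, 2018). Lahiri and Rao (1995) dispensed with normality of the random effects. Chen, Lahiri and Rao (2024) also dispensed with normality of the sampling errors, but needed their kurtoses to be known; see Rao and Rao (2026) for a recent review. These results are all asymptotic and hold at a fixed interior parameter value. With normal sampling errors, the identity of Stein (1981) gives exactly unbiased estimators, but they can be negative (Rivest and Belmonte, 2000; Datta et al., 2011).

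In this article we ask whether an efficient predictor can have an MSPE estimator that is always positive and has no bias at all. Classical results point the other way, since nonnegativity is usually incompatible with unbiasedness for a variance component (LaMotte, 1973; Hartung, 1981) and in other problems (Hoeffding, 1984; Jacob and Thiery, 2015). In those results the estimand is given. An MSPE, however, depends on a predictor that the statistician chooses. By using this freedom we obtain an affirmative answer, with no assumption on the form of the distributions, and we determine what it costs. To our knowledge, neither result has been obtained before.

Section 2 sets out the model and the existing estimators. Section 3 defines the tilted predictor and its MSPE estimator. Section 4 establishes exactness, efficiency and the lower bound. Nonlinear predictors are treated in Section 5, and Section 6 discusses limitations. The Appendix contains the proofs.

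\section{\sc The Model and Existing Methods}

We work with the model of Fay and Herriot (1979),
\begin{equation}\label{model}
y_l=\theta_l+e_l,\qquad \theta_l=x_l^T\beta+u_l,\qquad l=1,\ldots,m,
\end{equation}
with known covariates $x_l\in\mathbb R^p$. Until Section 5, the only standing assumptions are that the pairs $(u_l,e_l)$ are independent and
\begin{equation}\label{mom}
Eu_l=Ee_l=Eu_le_l=0,\qquad Eu_l^2=A\ge0,\qquad Ee_l^2=D_l>0 .
\end{equation}
The $D_l$ are known, and units are chosen so that $D_l\le1$. The parameter $\delta=(\beta,A)$ and the distributions are unknown, and the distributions may differ between areas. The {\it normal model} is the case in which each $(u_l,e_l)$ is jointly normal.

Fix an area $i$, and write $D=D_i$ and $\mu=x_i^T\beta$. The best linear predictor of $\theta_i$ and its MSPE are
\[
H_i(\delta)=y_i-\frac{D}{A+D}(y_i-\mu),\qquad M_{1i}=\frac{AD}{A+D}.
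\]
For any predictor $\check\theta_i$, let $\MSPE(\check\theta_i)=E(\check\theta_i-\theta_i)^2$, and call $\MSPE(\check\theta_i)-M_{1i}$ its {\it regret}. In the normal model the regret equals $E\{\check\theta_i-H_i(\delta)\}^2$.

Given an estimator $\hat\delta$, the empirical best linear unbiased predictor (EBLUP) is $\hat\theta_i=H_i(\hat\delta)$. Its regret $M_{2i}$ is typically of order $m^{-1}$. The Prasad--Rao and jackknife methods subtract an estimated bias from $M_{1i}(\hat\delta)+M_{2i}(\hat\delta)$. Lahiri and Maiti (2006) evaluate $M_{1i}$ at a tilted value of $\hat\delta$ instead. All three methods leave $\hat\theta_i$ unchanged. Theorem 3 below shows that no such method can be nonnegative and have bias $o(m^{-1/2})$ uniformly near $A=0$.

\section{\sc The Proposed Predictor and MSPE Estimator}

\subsection{\it Motivation}

Write $z^+=\max(z,0)$ and $z^-=\max(-z,0)$. If $B\in[0,1]$ and $s$ are computed without area $i$, then, given the other areas, the predictor $y_i-B(y_i-s)$ has mean squared error
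\begin{equation}\label{cond}
(1-B)^2D+B^2\{A+(s-\mu)^2\}.
\end{equation}
Suppose for a moment that $s=\mu$ and that $W$ is unbiased for $A$. With $B=D/(D+a)$, the natural estimate of (\ref{cond}) is $B^2(a^2/D+W)$. It is nonnegative exactly when $a\ge(DW^-)^{1/2}$. Thus a negative variance estimate should enter the predictor through the square root of its absolute value, rather than being replaced by zero.

The difficulty is that $B$ then depends on $W$, which brings the bias back. We remove this dependence by leaving out blocks of areas, as in cross-validation (Stone, 1974) and leave-out variance estimation (Kline, Saggio and S{\o}lvsten, 2020). Two problems remain. First, the leave-out rules must be merged into one predictor without losing exactness. This is done by matching the two quantities through which (\ref{cond}) involves the unknown parameters. Secondly, each rule must keep the estimate positive without seeing the block on which it is assessed. For this we base the tilt on a truncated statistic that no single block can change by much, a form of stability in the sense of Bousquet and Elisseeff (2002).

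\subsection{\it Definition of the predictor and the estimator}

{\it Step} (I). Divide the areas other than $i$ into $N\ge2$ nonrandom blocks. Let $Y_j$, $X_j$ and $\Psi_j$ be the data vector, the design matrix and the diagonal matrix of sampling variances in block $j$. We require that $X_j$ have rank $p$ and more than $p$ rows, and that
\[
c_j=x_i^T(X_j^TX_j)^{-1}x_i\le1 .
\]
The least squares estimator $t_j=x_i^T(X_j^TX_j)^{-1}X_j^TY_j$ of $\mu$ has variance $c_jA+d_j$, where $d_j\in[0,c_j]$ is known. Put
\[
P_j=\Psi_j^{-1}-\Psi_j^{-1}X_j(X_j^T\Psi_j^{-1}X_j)^{-1}X_j^T\Psi_j^{-1},\qquad
w_j=\frac{Y_j^TP_j^2Y_j-\tr P_j}{\tr P_j^2}.
\]
Here $w_j$ is a minimum norm quadratic unbiased estimator of $A$ (Rao, 1971). Define
\[
\ell_j(s)=(1-c_j)w_j-d_j+(t_j-s)^2,\qquad \pi_j=\tr P_j^2\Big/\sum_k\tr P_k^2 .
\]

{\it Step} (II). Set
\[
\tau=2+\log m,\qquad q=16\tau^2D^{-1}\max_j\pi_j,\qquad \eta=\max(q,q^{2/3}),
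\]
and define the tilting function
\[
\alpha(z)=\max\big[z,\ \{D(\eta+z^-)\}^{1/2}\big].
\]
Leaving out block $j$, compute
\[
Z_j=\inf_{s\in\mathbb R}\sum_{k\ne j}\pi_k\min\{\ell_k(s),\tau\},\qquad
\nu_j=\frac{\sum_{k\ne j}\pi_kt_k}{1-\pi_j},\qquad
\rho_j=\frac{DZ_j^+}{8\tau}.
\]
The infimum is that of a piecewise quadratic function of one variable.

{\it Step} (III). Let $\hat\delta_j=(\hat\beta_j,\hat A_j)$ be any estimator of $\delta$ computed without area $i$ and without block $j$. Tilt it by putting
\begin{align*}
\tilde A_j&=\med\{\alpha(Z_j)-\rho_j,\ \hat A_j,\ \alpha(Z_j)+\rho_j\},\\
\tilde\mu_j&=\med\{\nu_j-\rho_j,\ x_i^T\hat\beta_j,\ \nu_j+\rho_j\},
\end{align*}
where $\med$ denotes the median of three numbers. Then $\tilde A_j>0$. Let $C_j=D/(D+\tilde A_j)$.

{\it Step} (IV). Define
\[
B=\Big(\sum_j\pi_jC_j^2\Big)^{1/2},\qquad \tilde\mu=B^{-2}\sum_j\pi_jC_j^2\tilde\mu_j .
\]
The {\it tilted predictor} and its MSPE estimator are
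\begin{align}
\tilde\theta_i&=y_i-B(y_i-\tilde\mu),\label{pred}\\
T_i&=(1-B)^2D+\sum_j\pi_jC_j^2\{\ell_j(\tilde\mu_j)-(\tilde\mu_j-\tilde\mu)^2\}.\label{est}
\end{align}
Thus $\tilde\theta_i$ is the usual formula $H_i$, evaluated at $\tilde\mu$ and at the positive variance $\tilde A=D(1-B)/B$. It involves no randomization.

\section{\sc Theoretical Properties}

The first result holds in finite samples and needs no regularity conditions.

\medskip\noindent
{\bf Theorem 1:} {\it Let the blocks be as in Step (I), and let the initial estimators $\hat\delta_j$ be arbitrary. Then $T_i\ge 7\eta B^2/16>0$ for all data, and
\[
E\,T_i=\MSPE(\tilde\theta_i)
\]
for every $\beta$, every $A\ge0$ and all distributions satisfying (\ref{mom}).}

\medskip
The direct estimator $y_i$, with $D$ as its MSPE estimate, is also exact in this sense. The interest of Theorem 1 therefore rests on the efficiency of $\tilde\theta_i$, which we consider next. Let $\|\cdot\|_k$ denote the $L^k$ norm.

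\medskip\noindent
{\bf Condition S:}
\begin{enumerate}
\item The dimension $p$ is fixed, the $x_l$ are bounded, and $D_l\ge D_0>0$. Uniformly in $j$, the block sizes and the eigenvalues of $X_j^TX_j$ are of exact order $n=m^{1/5}$.
\item For each $k$, the norms $\|u_l\|_k$ and $\|e_l\|_k$ are bounded in $l$ and $m$.
\item The estimators $\hat A$ and $\hat A_j$ are nonnegative, and for each $k$,
\[
\|\hat\delta-\delta\|_k+\max_j\|\hat\delta_j-\delta\|_k=O(m^{-1/2}),\qquad
\max_j\|\hat\delta_j-\hat\delta\|_4=o(m^{-1/2}).
\]
\end{enumerate}

Blocks as in S.1 exist for large $m$ if the eigenvalues of $m^{-1}\sum x_lx_l^T$ are bounded away from zero; apply Hoeffding's inequality to a random partition. In the Appendix we verify S.3 for a two-step estimator that is asymptotically efficient in the normal model. The parameters and distributions may change with $m$, so the conclusions below are uniform in $A$, including $A=0$.

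With $\phi$ and $\Phi$ the standard normal density and distribution function, let
\[
\sigma_m=\Big(2\Big/\sum_{l=1}^mD_l^{-2}\Big)^{1/2},\qquad
\psi(a)=\int x^-\phi(x-a)\,dx=\phi(a)-a\Phi(-a).
\]

\noindent
{\bf Theorem 2:} {\it Suppose that Condition S holds.

(i) The regret of $\tilde\theta_i$ is $O(m^{-1/2})$, and $\var(T_i)=O(m^{-1})$.

(ii) If $A$ is bounded away from zero, the regret is $O(m^{-1})$ and $E(\tilde\theta_i-\hat\theta_i)^2=o(m^{-1})$. In the normal model it follows that
\[
\MSPE(\tilde\theta_i)=\MSPE(\hat\theta_i)+o(m^{-1}).
\]

(iii) In the normal model, without restriction on how small $A$ is,
\[
\MSPE(\tilde\theta_i)-M_{1i}\le\sigma_m\psi(A/\sigma_m)+o(m^{-1/2}).
\]}

Part (ii) covers the setting of the existing second-order theory, and there the tilt is free. Part (iii) allows a regret of order $m^{-1/2}$ when $A$ is of that order. The next theorem shows that this regret is necessary. It remains necessary if the distributions are known to be normal, $\beta$ is known, and a bias of $o(m^{-1/2})$ is tolerated.

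\medskip\noindent
{\bf Theorem 3:} {\it Consider the normal model with $D_0\le D_l\le1$ and a fixed $\beta$. Let $\check\theta_i$ be any sequence of predictors and $T\ge0$ any sequence of estimators, both possibly randomized. At $A=a\sigma_m$, write the regret as $\sigma_mR_m(a)$ and the bias $ET-\MSPE(\check\theta_i)$ as $\sigma_mb_m(a)$.

(i) There is a constant $c>0$, depending only on $D_0$, such that
\[
\liminf_{m\to\infty}\ \max_{a\in\{0,1,2\}}\{R_m(a)+|b_m(a)|\}\ge c .
\]

(ii) Suppose that $R_m(a)=O(1)$ and $b_m(a)\to0$ for every $a\ge0$. If the $D_l$ are not all equal, suppose also that $T/\sigma_m$ and $(\check\theta_i-\mu)^2/\sigma_m$ are uniformly integrable at $A=a\sigma_m$, for every $a\ge0$. Then
\[
\liminf_{m\to\infty}R_m(a)\ge\psi(a)\qquad\mbox{for every }a\ge0 .
\]}

Under S.3 the EBLUP has $R_m(a)\to0$, so part (i) proves the claim at the end of Section 2. The pair (\ref{pred})--(\ref{est}) satisfies all the hypotheses of part (ii), as the proof of Theorem 2 shows. It is therefore optimal at every $a$ simultaneously.

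In particular, let $D_l=D$ for all $l$, and fix $A_1>0$. Take the infimum below over all predictors whose MSPE has a nonnegative unbiased estimator in the normal model. Under S.1, Theorems 1--3 give
\[
\inf_{\check\theta_i}\ \sup_{\beta,\ 0\le A\le A_1}\{\MSPE(\check\theta_i)-M_{1i}\}=\frac{D}{\sqrt{\pi m}}\{1+o(1)\}.
\]
With unequal variances, and among pairs satisfying the integrability condition, the corresponding value is $(\pi\sum D_l^{-2})^{-1/2}$.

The quantity $\sigma_m\psi(A/\sigma_m)$ is the first-order bias caused by truncating an efficient estimator of $A$ at zero. In effect, the tilt converts this bias into prediction error. One could do the same artificially by adding independent noise to the predictor. The tilt does it by giving more weight to the direct estimator.

\section{\sc Extension to Nonlinear Predictors}

We now turn to the parametric two-level setting of Lahiri and Maiti (2006). In (\ref{model}), let the $u_l$ be independent with a common mean-zero distribution $G$, and independent of the errors, whose distributions $F_l$ are known. A working model specifies $G=G(\cdot;\gamma)$, and $\delta=(\beta,\gamma)$ now ranges over a compact set $\Delta$. The target is $h(\theta_i)$. Its best predictor is $H(y_i;\delta)=E_\delta\{h(\theta_i)\mid y_i\}$, with MSPE $M_{1i}(\delta)$.

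\medskip\noindent
{\bf Condition N:}
\begin{enumerate}
\item S.1 holds, $\|e_l\|_k$ is bounded for each $k$, and $x_i$ and $F_i$ do not depend on $m$.
\item The law of $y_i$ is weakly continuous in $\delta$, $M_{1i}(\delta)>0$ on $\Delta$, and $\sup_\Delta E_\delta e^{c|y_i|}<\infty$ for some $c>0$.
\item There are functions $\hat h$, $v\ge0$ and $S$ such that, for all $\theta$ and $\delta$, with $y=\theta+e_i$,
\[
E\hat h(y)=h(\theta),\qquad Ev(y)=\var\hat h(y),\qquad ES(y;\delta)=E\{H(y;\delta)-h(\theta)\}^2 .
\]
The function $S$ is continuous and bounded below on $\mathbb R\times\Delta$. The envelope $J=\sup_\Delta(|S|+H^2)+\hat h^2+v$ satisfies $\sup_\Delta E_\delta J(y_i)^2<\infty$.
\item There are $\Delta$-valued estimators $\hat\delta$, computed without area $i$, and $\hat\delta'$, computed from the first half of the blocks, such that for all $r>0$ and $k$,
\[
\sup_\Delta P_\delta(|\hat\delta-\delta|+|\hat\delta'-\delta|>r)=O(m^{-k}).
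\]
\end{enumerate}

Two cases illustrate N.3. First, let $h(\theta)=\theta$, and let $F_i$ be infinitely divisible, for example normal, Laplace, or centred gamma or Poisson. There is then a variable $\xi$, independent of $e_i$, such that $E\{e_if(e_i)\}=D\,Ef'(e_i+\xi)$ for all $f$ with a bounded continuous derivative (Averkamp and Houdr\'e, 2006). Put $g=H-y$. If $g$ and $g'=\partial g/\partial y$ are jointly continuous and $g'$ is bounded, take $\hat h(y)=y$, $v=D$ and
\[
S(y;\delta)=D+2D\,Eg'(y+\xi;\delta)+g(y;\delta)^2 .
\]
Secondly, let $h(\theta)=e^\theta$ in the normal model, the case that arises in county poverty estimation. Take $\hat h(y)=e^{y-D/2}$, $v(y)=e^{2y-D}-e^{2y-2D}$ and
\[
S(y;\delta)=H(y;\delta)^2-2e^{y-D/2}H(y-D;\delta)+e^{2y-2D}.
\]
This is bounded below because $H$ is a multiple of $\exp\{Ay/(A+D)\}$.

\medskip\noindent
{\bf Theorem 4:} {\it Under Condition N there are a nonrandomized predictor $\tilde h_i$ and an estimator $T_i\ge0$ with the following properties.

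(i) For every $m$, $ET_i=E\{\tilde h_i-h(\theta_i)\}^2$. This holds for every $\beta$ and every mean-zero $G$, inside or outside the working model, that has finite moments and $EJ(y_i)<\infty$.

(ii) Uniformly on $\Delta$ and for every $k$, we have $P_\delta\{\tilde h_i\ne H(y_i;\hat\delta)\}=O(m^{-k})$, and the MSPEs of $\tilde h_i$ and $H(y_i;\hat\delta)$ differ by $O(m^{-k})$.

(iii) Uniformly on $\Delta$, $E_\delta|T_i-E_\delta T_i|\to0$.}

\medskip
Part (iii) distinguishes $T_i$ from the unbiased estimator $S(y_i;\hat\delta)$, whose variance does not in general tend to zero.

\section{\sc Conclusions}

Once the predictor may be tilted, positivity and exact unbiasedness are compatible, and in the linear case they require only second moments. The price in prediction accuracy is negligible at interior parameter values. At the boundary it is the price that any nonnegative, nearly unbiased procedure must pay.

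The results have several limitations. The constants in Step (II) guarantee positivity for the worst possible data and are conservative. For moderate $m$ they keep $\tilde\theta_i$ close to the direct estimator, and we have made no numerical study. Unbiasedness holds for any $\eta>0$, so a smaller value could be used at the expense of the guarantee. We do not claim that $T_i$ has the smallest asymptotic variance, and Theorem 4(iii) gives no rate. With unequal variances, the sharp constant in Theorem 3 is proved under uniform integrability, although the rate needs no such condition. Finally, the sampling variances are treated as known.

\bigskip
\begin{center}{\Large\sc Appendix}\end{center}
\renewcommand{\theequation}{A.\arabic{equation}}
\setcounter{equation}{0}

\noindent
{\bf Proof of Theorem 1:}
We can write $P_j=K(K^T\Psi_jK)^{-1}K^T$, where the columns of $K$ form an orthonormal basis of the null space of $X_j^T$. Hence $P_jX_j=0$, $P_j\Psi_jP_j=P_j$, and the nonzero eigenvalues of $P_j$ are at least 1. It follows that $Ew_j=A$ and $w_j\ge-1$. Since $0\le d_j\le c_j\le1$,
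\begin{equation}\label{ell}
E\ell_j(s)=A+(s-\mu)^2,\qquad \ell_j(s)\ge(t_j-s)^2-1 .
\end{equation}

{\it Unbiasedness.} All terms below are integrable, because $C_j\le1$ and $|\tilde\mu_j-\nu_j|\le\rho_j\le1/8$. The pair $(C_j,\tilde\mu_j)$ is independent of block $j$. So by (\ref{ell}),
\[
E\{C_j^2\ell_j(\tilde\mu_j)\}=E[C_j^2\{A+(\tilde\mu_j-\mu)^2\}].
\]
By the definitions of $B$ and $\tilde\mu$, for every $s$,
\begin{equation}\label{pyth}
\sum_j\pi_jC_j^2(\tilde\mu_j-s)^2=B^2(\tilde\mu-s)^2+\sum_j\pi_jC_j^2(\tilde\mu_j-\tilde\mu)^2 .
\end{equation}
Taking $s=\mu$ gives $ET_i=E[(1-B)^2D+B^2\{A+(\tilde\mu-\mu)^2\}]$. This equals $\MSPE(\tilde\theta_i)$ by (\ref{cond}), since $(B,\tilde\mu)$ does not involve area $i$.

{\it Positivity.} Put
\[
\nu=\sum_k\pi_kt_k,\qquad Z=\inf_s\sum_k\pi_k\min\{\ell_k(s),\tau\},\qquad \kappa=\tau\max_j\pi_j ,
\]
and let $\epsilon=D/(8\tau)\le1/16$ and $\rho=\max_j\rho_j$. Each truncated term lies in $[-1,\tau]$. Therefore
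\begin{equation}\label{stab}
|Z_j-Z|\le\kappa,\qquad \rho\le\epsilon(Z^++\kappa).
\end{equation}

We first remove the regression terms. As $\nu-\nu_j=\pi_j(t_j-\nu)/(1-\pi_j)$ has the sign of $t_j-\nu$,
\begin{align*}
(t_j-\tilde\mu_j)^2-(\tilde\mu_j-\nu)^2&=(t_j-\nu)^2+2(t_j-\nu)(\nu-\tilde\mu_j)\\
&\ge(t_j-\nu)^2-2\rho|t_j-\nu|\ \ge\ (1-\rho)(t_j-\nu)^2-\rho .
\end{align*}
Let $\lambda_j=\min\{\ell_j(\nu),\tau\}$. The last display and (\ref{ell}) give
\[
\ell_j(\tilde\mu_j)-(\tilde\mu_j-\nu)^2\ge(1-\rho)\ell_j(\nu)-2\rho\ge\lambda_j-\rho(\tau+2).
\]
Using (\ref{pyth}) with $s=\nu$, and $(1-B)^2D=B^2\tilde A^2/D$, we obtain
\begin{equation}\label{low}
T_i/B^2\ge\tilde A^2/D+B^{-2}\sum_j\pi_jC_j^2\lambda_j-\rho(\tau+2).
\end{equation}

Next we bound the sum in (\ref{low}). The function $\alpha$ is Lipschitz with constant $\Lambda=\max(1,\eta^{-1/2})$, and $\Lambda q=\eta$. Thus
\[
\omega=\max_j\tilde A_j-\min_j\tilde A_j\le2\Lambda\kappa+2\rho .
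\]
Since $B\le\max_jC_j$, we have $C_j^2/B^2\ge(1+\omega/D)^{-2}\ge1-2\omega/D$. Now $0\le\lambda_j+1\le\tau+1$ and $\sum\pi_j\lambda_j\ge Z$, so
\begin{equation}\label{cov}
B^{-2}\sum_j\pi_jC_j^2\lambda_j\ge\Big(1-\frac{2\omega}{D}\Big)\sum_j\pi_j(\lambda_j+1)-1\ge Z-\frac{4(\Lambda\kappa+\rho)(\tau+1)}{D}.
\end{equation}

Finally, if $Z_j\le0$ then $\tilde A_j^2/D=\eta+Z_j^-$. If $Z_j>0$ then $\tilde A_j\ge(1-\epsilon)\alpha(Z_j)$, and hence $\tilde A_j^2/D\ge7\eta/8$. Since $\tilde A\ge\min_j\tilde A_j$, (\ref{stab}) yields
\begin{equation}\label{tilt}
\tilde A^2/D\ge7\eta/8+Z^--\kappa .
\end{equation}
Combine (\ref{stab})--(\ref{tilt}), using $\tau\ge2$, $D\le1$ and $\kappa\tau/D=q/16$:
\[
\frac{T_i}{B^2}\ge\frac{7\eta}{8}+Z^+-\kappa-\frac{\rho}{\epsilon}-\frac{6\Lambda\kappa\tau}{D}
\ge\frac{7\eta}{8}-\frac{7\Lambda\kappa\tau}{D}=\frac{7\eta}{16}.
\]
\hfill$\square$

\bigskip
In what follows, $U=O_*(r_m)$ means that $\|U\|_k=O(r_m)$ for every $k$, uniformly in any block index, and $o_*$ is defined in the same way. We use the inequalities of Whittle (1960). For independent centred variables with bounded moments, they state that a linear or centred quadratic form has $L^k$ norm at most a constant times the Euclidean norm of its array of coefficients.

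\medskip\noindent
{\bf Proof of Theorem 2:}
By S.1, $\pi_j$ is of order $n/m$ and $c_j=O(1/n)$. Also $\eta=O(m^{-8/15}\log^{4/3}m)=o(m^{-1/2})$ and $\Lambda\kappa\le\eta$. Put $W=\sum\pi_j\ell_j(\mu)$. Whittle's inequalities show that $t_j-\mu$, $w_j-A$ and $\ell_j(\mu)-A$ are $O_*(n^{-1/2})$. By independence of the blocks, $W-A$, $\nu-\mu$ and $\nu_j-\mu$ are $O_*(m^{-1/2})$.

Outside an event of probability $O(m^{-k})$ for every $k$, all blocks satisfy $|t_j-\mu|\le1/2$ and $\ell_j(t_j)\le\tau-1$. The infimum defining $Z$ can always be restricted to $\min t_j\le s\le\max t_j$, and under these inequalities no truncation occurs there. Then $Z=W-(\nu-\mu)^2$. As $|Z|\le\tau$ always, we conclude that $Z=W+O_*(m^{-1})$.

Let $\zeta=m^{-0.49}$. Bounding a maximum by a sum of high powers, and using (\ref{stab}) and S.3, we get
\[
\Xi=\max_j\{|Z_j-A|+|\hat A_j-A|+|\nu_j-\mu|+|x_i^T\hat\beta_j-\mu|\}=O_*(\zeta).
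\]
Now $\tilde\mu_j$ lies between $\nu_j$ and $x_i^T\hat\beta_j$, and $\tilde A_j$ lies between $\alpha(Z_j)$ and $\hat A_j$. Moreover $0\le\alpha(z)-z^+\le\{D(\eta+z^-)\}^{1/2}$. Hence
\begin{equation}\label{close}
|\tilde\mu_j-\mu|\le\Xi,\qquad |\tilde A_j-A|\le\Xi+\{D(\eta+\kappa+Z^-)\}^{1/2}.
\end{equation}
The same bounds hold for $\tilde\mu$ and $\tilde A$, which lie in the ranges of the $\tilde\mu_j$ and the $\tilde A_j$.

(i) Let $B_0=D/(A+D)$. By (\ref{cond}), the regret is $E\Gamma$, where
\[
\Gamma=(A+D)(B-B_0)^2+B^2(\tilde\mu-\mu)^2\le(\tilde A-A)^2/D+(\tilde\mu-\mu)^2 .
\]
Since $W^-\le|W-A|=O_*(m^{-1/2})$, (\ref{close}) gives
\begin{equation}\label{gam}
0\le\Gamma\le W^-+o_*(m^{-1/2})=O_*(m^{-1/2}).
\end{equation}
This proves the first assertion.

The median is 1-Lipschitz in the maximum norm, so $\omega\le2\Xi+2(\Lambda+\epsilon)\kappa=O_*(\zeta)$. Thus $C_j^2-B^2=O_*(\zeta)$, and $\sum\pi_j(C_j^2-B^2)=0$. By (\ref{close}), the expression in braces in (\ref{est}) is $\ell_j(\mu)+O_*(n^{-1/2}\zeta)$. As $n^{-1/2}\zeta=o(m^{-1/2})$,
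\begin{align*}
T_i&=(1-B)^2D+B^2W+\sum_j\pi_j(C_j^2-B^2)\{\ell_j(\mu)-A\}+o_*(m^{-1/2})\\
&=M_{1i}+(A+D)(B-B_0)^2+B^2(W-A)+o_*(m^{-1/2}).
\end{align*}
Therefore $T_i=M_{1i}+O_*(m^{-1/2})$, which proves the second assertion.

When $A=O(m^{-1/2})$, it follows that $T_i=O_*(m^{-1/2})$. In that case (\ref{close}) also gives $1-B=O_*(m^{-1/4})$, and so $(\tilde\theta_i-\mu)^2=O_*(m^{-1/2})$. These are the integrability properties required in Theorem 3(ii).

(ii) Suppose that $A\ge A_0>0$. Since $\epsilon$ is of order $1/\log m$, the event $\Xi\le\epsilon A_0/4$ has probability $1-O(m^{-k})$ for every $k$. On it, for large $m$, we have $\alpha(Z_j)=Z_j$ and $\rho_j\ge2\Xi$. Hence $\tilde A_j=\hat A_j$ and $\tilde\mu_j=x_i^T\hat\beta_j$ for all $j$.

Put $\hat B=D/(\hat A+D)$ and $\hat\mu=x_i^T\hat\beta$. On this event, the triangle inequality in $L^2(\pi)$ and (\ref{pyth}) give
\[
(B-\hat B)^2\le D^{-2}\sum_j\pi_j(\hat A_j-\hat A)^2,\qquad
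B^2(\tilde\mu-\hat\mu)^2\le\sum_j\pi_j(x_i^T\hat\beta_j-\hat\mu)^2 .
\]
Now
\[
\tilde\theta_i-\hat\theta_i=(\hat B-B)(y_i-\hat\mu)+B(\tilde\mu-\hat\mu).
\]
By S.3 and the Cauchy--Schwarz inequality, its $L^2$ norm is $o(m^{-1/2})$. The complementary event is negligible because all moments of the difference are bounded. The same two inequalities, with $\delta$ in place of $\hat\delta$, give $E\Gamma=O(m^{-1})$. In the normal model the two regrets are $\|\tilde\theta_i-H_i(\delta)\|_2^2$ and $\|\hat\theta_i-H_i(\delta)\|_2^2$. Both norms are $O(m^{-1/2})$, and they differ by $o(m^{-1/2})$.

(iii) By (\ref{gam}), it suffices to show that $EW^-/\sigma_m-\psi(A/\sigma_m)\to0$. Passing to subsequences, assume that $A/\sigma_m\to a\in[0,\infty]$. If $a=\infty$, then $EW^-\le E(W-A)^2/A=o(\sigma_m)$, and $\psi$ vanishes at infinity. If $a<\infty$, write
\[
W-A=\sum_j\pi_j(w_j-A)+\sum_j\pi_j\{(t_j-\mu)^2-c_jw_j-d_j\}.
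\]
The expressions in braces are independent, centred and $O_*(1/n)$, so the second sum is $o_*(m^{-1/2})$. Under normality, $P_j\Psi_jP_j=P_j$ implies that $\var(w_j)=2\{1+O(A)\}/\tr P_j^2$. Also $\tr P_j^2=\tr\Psi_j^{-2}+O(1)$. The first sum thus has variance $\sigma_m^2\{1+o(1)\}$. By Lyapunov's theorem, $W/\sigma_m$ converges in distribution to $N(a,1)$. Its second moment is bounded, so $EW^-/\sigma_m\to\psi(a)$.
\hfill$\square$

\medskip\noindent
{\bf An estimator satisfying S.3:}
Assume S.1 and S.2, and let $\Psi$ and $y$ refer to the full sample. For $r\in[0,1]$, put $V_r=(1-r)I+r\Psi$. This matrix is proportional to $aI+\Psi$ when $r=r(a)=1/(1+a)$. Let $\beta_r$ be the generalized least squares estimator based on $V_r$. Let $P_{(r)}$ be defined as in Step (I), from the full sample and with $V_r$ in place of $\Psi_j$, and put
\[
A_{(r)}=\{y^TP_{(r)}^2y-\tr(P_{(r)}^2\Psi)\}/\tr P_{(r)}^2 .
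\]
Take $\hat A=A_{(r')}^+$ with $r'=r(A_{(0)}^+)$, and $\hat\beta=\beta_{r(\hat A)}$. This is one restricted likelihood scoring step from the Prasad--Rao estimator. Define $\hat\delta_j$ in the same way from the reduced sample.

The errors $\beta_r-\beta$ and $A_{(r)}-A$, and their first two derivatives in $r$, are linear or centred quadratic forms in the $u_l+e_l$, with coefficient norms $O(m^{-1/2})$. Since $\sup|f|\le\int_0^1(|f|+|f'|)$, the errors and their first derivatives have suprema over $r$ that are $O_*(m^{-1/2})$. This gives the first part of S.3. It also gives
\[
\hat\delta=(\beta_{r(A)},A_{(r(A))}^+)+O_*(m^{-1}),
\]
and likewise for $\hat\delta_j$. The matrix $P_{(r)}^2-V_r^{-2}$ has bounded norm and rank at most $2p$. Deleting $O(n)$ areas therefore changes the coefficient arrays at $r(A)$ by $O(n^{1/2}/m)$ in Euclidean norm. The second part of S.3 follows.

\medskip\noindent
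{\bf Proof of Theorem 3:}
By translation, take $\beta=0$. Write $\sigma=\sigma_m$, and let $f_a$ and $E_a$ denote the density of the data and the expectation at $A=a\sigma$. With $U=T/\sigma$,
\begin{equation}\label{EU}
E_aU=a+R_m(a)+b_m(a)+o(1).
\end{equation}

(i) Put $\lambda=1/\{2(1+\sigma/D_0)\}$ and $s_l=\sigma/D_l$. Since $2\lambda(1+s_l)\le1$,
\[
\frac1{D_l+\sigma}\ge\frac{\lambda}{D_l}+\frac{1-\lambda}{D_l+2\sigma}.
\]
Hence $f_1\le K_mf_0^\lambda f_2^{1-\lambda}$ everywhere, where
\[
2\log K_m=\sum_l\{(1-\lambda)\log(1+2s_l)-\log(1+s_l)\}=O(m\sigma^2)=O(1).
\]
As $U\ge0$, H\"older's inequality gives $E_1U\le K_m(E_0U)^\lambda(E_2U)^{1-\lambda}$. Suppose that the lower limit in (i) is $c'<1$. Then (\ref{EU}) and $\lambda\to1/2$ imply that $1-c'\le K\{c'(2+c')\}^{1/2}$, where $K$ depends only on $D_0$. This bounds $c'$ away from zero.

(ii) We pass to the limit experiment, as Hirano and Porter (2012) do for locally unbiased estimators. Let $V=\check\theta_i^2/\sigma$. Since $E_aH_i(\delta)^2=O(\sigma^2)$ and $R_m(a)$ is bounded, $E_aV=R_m(a)+o(1)$. Thus $E_aU$ and $E_aV$ are bounded, and their difference tends to $a$.

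Put $L_m=(\sigma/2)\sum D_l^{-2}(y_l^2-D_l)$. Under $f_0$, $L_m$ is asymptotically standard normal and
\begin{equation}\label{lan}
\log(f_a/f_0)=aL_m-a^2/2+o_p(1).
\end{equation}
In particular, $f_a$ and $f_0$ are mutually contiguous. Every subsequence has a further subsequence along which the bounded measures $E_0(U;L_m\in dx)$ and $E_0(V;L_m\in dx)$ converge vaguely, to $\mathcal U$ and $\mathcal V$ say. We claim that along it, for every $a>0$,
\begin{equation}\label{lap}
E_aU\to\int e^{ax-a^2/2}\,\mathcal U(dx),\qquad E_aV\to\int e^{ax-a^2/2}\,\mathcal V(dx).
\end{equation}

If the $D_l$ are equal, then $\log(f_a/f_0)=a_mL_m-k_m$ exactly, with constants $a_m\to a$ and $k_m\to a^2/2$. The bounds on the expectations at $0$ and at $2a$ make the contribution of $|L_m|>K$ to the expectations at $a$ uniformly small as $K\to\infty$. So (\ref{lap}) follows from vague convergence.

Otherwise we use uniform integrability. The contribution of $|L_m|>K$ is again uniformly small, since $L_m$ is tight under $f_a$. The event on which the remainder in (\ref{lan}) exceeds a fixed positive number in absolute value contributes $o(1)$ under both $f_0$ and $f_a$. Again (\ref{lap}) follows.

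Consequently, for all $a>0$,
\[
\int e^{ax}(\mathcal U-\mathcal V)(dx)=ae^{a^2/2}=\int e^{ax}x\phi(x)\,dx .
\]
By uniqueness of Laplace transforms, $(\mathcal U-\mathcal V)(dx)=x\phi(x)\,dx$. Both measures are nonnegative, so $\mathcal V(dx)\ge x^-\phi(x)\,dx$. For $a>0$, (\ref{lap}) now gives $\lim E_aV\ge\psi(a)$. For $a=0$, vague convergence gives $\liminf E_0V\ge\mathcal V(\mathbb R)\ge\psi(0)$. As the original subsequence was arbitrary, the result follows.
\hfill$\square$

\medskip\noindent
{\bf Proof of Theorem 4:}
By N.2 and N.3, the moments of $y_i$ are continuous in $\delta$, and $E_\delta S(y_i;\delta')$ is jointly continuous. Its value at $\delta'=\delta$ is $M_{1i}(\delta)$. Fix $\varepsilon$ with $0<2\varepsilon<\min_\Delta M_{1i}$.

{\it Polynomial minorants.} We use the one-sided approximation theorem of M.~Riesz (Freud, 1971, \S II.3). It states that if a distribution is determined by its moments, then the integral of a bounded continuous function is the supremum of the integrals of the polynomials that lie below that function on $\mathbb R$. By N.2 it applies to the law of $y_i$.

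For $\delta_0\in\Delta$, apply the theorem to $\min\{S(\cdot;\delta_0),K\}$ with $K$ large. Then subtract a small multiple of $1+y^{2k}$, where $2k$ exceeds the degree of the polynomial obtained. This gives a polynomial $Q$ that tends to $-\infty$ as $|y|\to\infty$, lies strictly below $S(\cdot;\delta_0)$, and has $E_{\delta_0}Q(y_i)>M_{1i}(\delta_0)-\varepsilon$. Since $S$ is continuous and bounded below,
\begin{equation}\label{minor}
Q\le S(\cdot;\delta),\qquad E_\delta Q(y_i)>M_{1i}(\delta)-\varepsilon
\end{equation}
for all $\delta$ in a neighbourhood of $\delta_0$. By compactness there are a finite list of such polynomials and an $r>0$ such that, on each ball of radius $r$ in $\Delta$, some member of the list satisfies (\ref{minor}) throughout. Let $\hat Q$ be the first such member for the ball centred at $\hat\delta'$.

{\it Estimating their means.} The map $f\mapsto Ef(\cdot+e_l)$ is triangular on polynomials, with unit diagonal. So for each $Q$ in the list there is a polynomial $Q_l$ with $EQ_l(\theta+e_l)=EQ(\theta+e_i)$ for all $\theta$. Then, for every $\beta$ and $G$,
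\[
EQ(y_i)=EQ_l\{y_l+(x_i-x_l)^T\beta\}.
\]
Expand the right side in powers of $(x_i-x_l)^T\beta$. Replace the $k$th power by the product of the least squares estimates of $(x_i-x_l)^T\beta$ from $k$ distinct blocks not containing $l$. This gives an unbiased estimator of $EQ(y_i)$ that uses at most $\deg Q+1$ blocks.

Let $\Pi(Q)$ be the average of such estimators over as many disjoint groups as can be formed from the second half of the blocks. The terms are independent and have bounded moments, and their number is of order $m^{4/5}$. Hence $\Pi(Q)-EQ(y_i)=O_*(m^{-2/5})$ uniformly on $\Delta$. If there are too few blocks, take $\hat Q=0$ and $\Pi(\hat Q)=0$. By independence, $U=\Pi(\hat Q)-\hat Q(y_i)$ has mean zero for every $\beta$ and $G$.

{\it Construction.} Let $\Omega$ be the event that $S(y;\hat\delta)-\hat Q(y)+\Pi(\hat Q)\ge0$ for all $y$. Put $t=[\{\sup_y\hat Q(y)-\Pi(\hat Q)\}^+]^{1/2}$, and define
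\[
(\tilde h_i,T_i)=\begin{cases}
\big(H(y_i;\hat\delta),\ S(y_i;\hat\delta)+U\big)&\mbox{on }\Omega,\\[2pt]
\big(\hat h(y_i)+t,\ v(y_i)+t^2+U\big)&\mbox{otherwise.}
\end{cases}
\]
Then $T_i\ge0$. None of $\Omega$, $t$ and $\hat\delta$ involves area $i$. So by N.3, given the other areas, $T_i-U$ has the same expectation as $\{\tilde h_i-h(\theta_i)\}^2$. This proves (i).

With probability $1-O(m^{-k})$, uniformly on $\Delta$, we have $|\hat\delta-\delta|+|\hat\delta'-\delta|<r$, and every $\Pi(Q)$ is within $\varepsilon$ of its mean. Then (\ref{minor}) shows that $\Omega$ occurs and that $T_i\ge M_{1i}(\delta)-2\varepsilon$. The two MSPEs in (ii) differ by
\[
E\{v(y_i)+t^2-S(y_i;\hat\delta);\,\Omega^c\},
\]
which is $O(m^{-k})$ by the Cauchy--Schwarz inequality. This proves (ii). In particular, $E_\delta T_i\to M_{1i}(\delta)$ uniformly. Since $T_i\ge0$,
\[
E_\delta|T_i-E_\delta T_i|=2E_\delta(E_\delta T_i-T_i)^+\le4\varepsilon+o(1).
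\]

Finally, for large integers $k$, use $\varepsilon=1/k$ when $m_k\le m<m_{k+1}$. Choose the increasing sequence $m_k$ so that, for this $\varepsilon$ and all $m\ge m_k$, the two errors in (ii) are at most $m^{-k}$ and the last expectation is at most $5/k$, uniformly on $\Delta$. The resulting sequence satisfies (i)--(iii).
\hfill$\square$

\bigskip
\begin{center}{\sc References}\end{center}
\begin{description}
\item{\sc Averkamp, R. \& Houdr\'e, C.} (2006). Stein estimation for infinitely divisible laws. {\em ESAIM Probab. Statist.} {\bf 10}, 269--76.
\item{\sc Bousquet, O. \& Elisseeff, A.} (2002). Stability and generalization. {\em J. Mach. Learn. Res.} {\bf 2}, 499--526.
\item{\sc Chen, S., Lahiri, P. \& Rao, J.N.K.} (2024). Mean squared prediction error estimators of EBLUP of a small area mean under a semi-parametric Fay--Herriot model. arXiv:2409.16409.
\item{\sc Datta, G.S., Kubokawa, T., Molina, I. \& Rao, J.N.K.} (2011). Estimation of mean squared error of model-based small area estimators. {\em Test} {\bf 20}, 367--88.
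\item{\sc Datta, G.S. \& Lahiri, P.} (2000). A unified measure of uncertainty of estimated best linear unbiased predictors in small area estimation problems. {\em Statist. Sinica} {\bf 10}, 613--27.
\item{\sc Fay, R.E. \& Herriot, R.A.} (1979). Estimates of income for small places: an application of James--Stein procedures to census data. {\em J. Am. Statist. Assoc.} {\bf 74}, 269--77.
\item{\sc Freud, G.} (1971). {\em Orthogonal Polynomials}. Pergamon.
\item{\sc Hall, P. \& Maiti, T.} (2006). On parametric bootstrap methods for small area prediction. {\em J. R. Statist. Soc.} B {\bf 68}, 221--38.
\item{\sc Hartung, J.} (1981). Nonnegative minimum biased invariant estimation in variance component models. {\em Ann. Statist.} {\bf 9}, 278--92.
\item{\sc Hirano, K. \& Porter, J.R.} (2012). Impossibility results for nondifferentiable functionals. {\em Econometrica} {\bf 80}, 1769--90.
\item{\sc Hirose, M.Y.} (2016). Second-order unbiased naive estimator of mean squared error for EBLUP in small-area estimation. arXiv:1612.04025.
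\item{\sc Hirose, M.Y. \& Lahiri, P.} (2018). Estimating variance of random effects to solve multiple problems simultaneously. {\em Ann. Statist.} {\bf 46}, 1721--41.
\item{\sc Hoeffding, W.} (1984). Range preserving unbiased estimators in the multinomial case. {\em J. Am. Statist. Assoc.} {\bf 79}, 712--4.
\item{\sc Jacob, P.E. \& Thiery, A.H.} (2015). On nonnegative unbiased estimators. {\em Ann. Statist.} {\bf 43}, 769--84.
\item{\sc Jiang, J., Lahiri, P. \& Nguyen, T.} (2018). A unified Monte-Carlo jackknife for small area estimation after model selection. {\em Ann. Math. Sci. Appl.} {\bf 3}, 405--38.
\item{\sc Jiang, J., Lahiri, P. \& Wan, S.-M.} (2002). A unified jackknife theory for empirical best prediction with M-estimation. {\em Ann. Statist.} {\bf 30}, 1782--810.
\item{\sc Kline, P., Saggio, R. \& S{\o}lvsten, M.} (2020). Leave-out estimation of variance components. {\em Econometrica} {\bf 88}, 1859--98.
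\item{\sc Lahiri, P. \& Rao, J.N.K.} (1995). Robust estimation of mean squared error of small area estimators. {\em J. Am. Statist. Assoc.} {\bf 90}, 758--66.
\item{\sc Lahiri, S.N. \& Maiti, T.} (2006). Nonnegative mean squared prediction error estimation in small area estimation. arXiv:math/0604075.
\item{\sc Lahiri, S.N., Maiti, T., Katzoff, M. \& Parsons, V.} (2007). Resampling-based empirical prediction: an application to small area estimation. {\em Biometrika} {\bf 94}, 469--85.
\item{\sc LaMotte, L.R.} (1973). On non-negative quadratic unbiased estimation of variance components. {\em J. Am. Statist. Assoc.} {\bf 68}, 728--30.
\item{\sc Li, H. \& Lahiri, P.} (2010). An adjusted maximum likelihood method for solving small area estimation problems. {\em J. Mult. Anal.} {\bf 101}, 882--92.
\item{\sc Prasad, N.G.N. \& Rao, J.N.K.} (1990). The estimation of the mean squared error of small-area estimators. {\em J. Am. Statist. Assoc.} {\bf 85}, 163--71.
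\item{\sc Rao, C.R.} (1971). Estimation of variance and covariance components: MINQUE theory. {\em J. Mult. Anal.} {\bf 1}, 257--75.
\item{\sc Rao, J.N.K. \& Rao, J.S.} (2026). Inferential issues in model-based small area estimation: some history and selective recent advances. arXiv:2611.04281.
\item{\sc Rivest, L.-P. \& Belmonte, E.} (2000). A conditional mean squared error of small area estimators. {\em Survey Methodol.} {\bf 26}, 67--78.
\item{\sc Stein, C.M.} (1981). Estimation of the mean of a multivariate normal distribution. {\em Ann. Statist.} {\bf 9}, 1135--51.
\item{\sc Stone, M.} (1974). Cross-validatory choice and assessment of statistical predictions. {\em J. R. Statist. Soc.} B {\bf 36}, 111--47.
\item{\sc Whittle, P.} (1960). Bounds for the moments of linear and quadratic forms in independent variables. {\em Theory Probab. Appl.} {\bf 5}, 302--5.
\end{description}

\end{document}
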